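\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Graphon estimation by profile likelihood:\\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Wolfe and Olhede on the mean-squared error of the
maximum profile likelihood graphon estimator. We give a short, elementary proof
of it for all edge densities of order at least $n^{-1/2}$, and for sparser
networks under one further condition on the smallest group. We show by
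counterexample that the theorem is false in its full stated generality. Once the
estimator is capped at $\log n$, the same short proof gives the original rate
under exactly the original hypotheses. In Hellinger distance, neither a cap nor
a further condition is needed.
\end{abstract}

\section{Introduction}

A natural way to estimate the graphon behind a network is to fit a stochastic
blockmodel by maximum likelihood, letting the number of groups grow.
\citet[Theorem~3.1]{WO13} state a mean-square rate of convergence for this
procedure, which underlies the network histogram \citep{OW14,SO26}. Their
argument uses two intermediate theorems and twenty-two lemmas. Shorter analyses
and sharper rates have since been found for other estimators: least squares
\citep{GLZ15,BCS15,KTV17}, and maximum likelihood with block probabilities
confined to a prescribed interval \citep{GK21}. These criteria can select
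different partitions, so the results do not cover the original estimator.

In this article we analyze that estimator directly. A block average is a
fraction with a known denominator, so the fitted model lies in a finite set. A
classical inequality for maximum likelihood over a finite set \citep{BC91,Li99}
then bounds its Hellinger error in a few lines. Empty and saturated blocks need
no special treatment, and no Taylor expansions, covering nets or peeling
arguments are required. Two union bounds convert the result to mean-squared
error. The only outside result we invoke is the Dvoretzky--Kiefer--Wolfowitz
inequality.

The conversion also exposes a defect in the original statement. In a very sparse
network, the likelihood can favor a few blocks so dense that the mean-squared
error diverges, even for a constant graphon. The theorem therefore cannot be
proved as printed. We prove this, and we prove the theorem after either of two
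small corrections.

\section{Model and estimator}

Let $f$ be a symmetric nonnegative function on $(0,1)^2$ with $\iint f=1$, let
$\rho=\rho_n>0$ be non-increasing in $n$, and let $\xi_1,\dots,\xi_n$ be
independent $\operatorname{Uniform}(0,1)$ variates. We observe the adjacency
matrix $A$ of a simple graph whose entries, given $\xi$, are independent with
\[
A_{ij}\sim\operatorname{Bernoulli}(p_{ij}),\qquad
p_{ij}=\rho f(\xi_i,\xi_j),\qquad 1\le i<j\le n .
\]
Write $f_\wedge=\inf f$ and $f_\vee=\sup f\ge1$.

An assignment $z\in\{1,\dots,k\}^n$ divides the nodes into groups of sizes
$h_1,\dots,h_k\ge2$, with average $\bar h=n/k$. It also divides $(0,1]$ into
consecutive intervals $I_1,\dots,I_k$, open on the left, of lengths $h_a/n$. The
\emph{block} $(a,b)$ consists of the unordered pairs of distinct nodes whose
labels are $a$ and $b$. It contains $N_{ab}$ pairs, of which $X_{ab}$ are edges,
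and we put $\bar A_{ab}=X_{ab}/N_{ab}$. Note that $N_{ab}\ge h_ah_b/4$, also
when $a=b$.

Fix a nonempty set $\cZ_k$ of admissible assignments. An \emph{admissible
blockmodel} is an array $\theta=(\theta_{ij})_{i<j}$ of probabilities that is
constant on the blocks of some $z\in\cZ_k$. Its likelihood is
\[
P_\theta(A)=\prod_{i<j}\theta_{ij}^{A_{ij}}(1-\theta_{ij})^{1-A_{ij}} ,
\]
which for given $z$ is largest at the block averages. Let $\hat z$ be any
maximizer over $\cZ_k$ of the resulting profile likelihood. With averages and
intervals taken from $\hat z$, set
\[
\hat\theta_{ij}=\bar A_{\hat z_i\hat z_j}\quad(1\le i,j\le n),\qquad
\hat\rho=\tbinom n2^{-1}\sum_{i<j}A_{ij},\qquad
\hat f=\bar A_{ab}/\hat\rho\ \text{ on }I_a\times I_b ,
\]
with $\hat f=0$ if there are no edges.

Each $A_{ij}$ has mean $\rho$ and variance at most $\rho$. It is correlated with
fewer than $2n$ other pairs, each covariance being at most $\rho^2f_\vee^2$.
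Hence $\var(\hat\rho/\rho)\le(\rho^{-1}+2nf_\vee^2)/\binom n2$, and for bounded
$f$ and $n\rho\ge1$,
\begin{equation}\label{eq:rho}
\hat\rho/\rho=1+\cO_P(n^{-1/2}).
\end{equation}

Let $\|\cdot\|$ be the norm of $L_2((0,1)^2)$, and write
$f^\sigma(x,y)=f(\sigma(x),\sigma(y))$. The mean-squared error of an estimate
$g$ is
\[
\MSE(g)=\inf_{\sigma}\|g-f^\sigma\|^2,
\]
where $\sigma$ ranges over the measure-preserving bijections of $[0,1]$.

\section{Main result}

The hypotheses of \citet[Theorem~3.1]{WO13} are as follows.
\begin{enumerate}
\item We have $f_\wedge>0$, and $|f(v)-f(w)|\le M|v-w|^\alpha$ on $(0,1)^2$ for
some $M<\infty$ and $0<\alpha\le1$.
\item We have $n\rho=\omega(\log^3n)$, and $\rho f_\vee\le1-\eta$ for a fixed
$\eta>0$.
\item We have $k\to\infty$; the set $\cZ_k$ is closed under permutations of the
nodes; and all admissible group sizes lie between
$h_\wedge=\omega(\log^{1/2}n)$ and $h_\vee=o(n)$.
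\item We have $h_\wedge^2\rho=\omega(\log n)$ and
$\bar h^2\rho=\omega(\max\{\bar h^2/n,1\}\log^3n)$.
\end{enumerate}
Its conclusion is that $\MSE(\hat f)=\cO_P(W_n)$, where
\[
W_n=\frac{\log\bar h}{\bar h^2\rho}
+\sqrt{\frac{\log^2(1/\rho)\log k}{n\rho}}
+\Bigl(\frac{h_\vee}{n}\Bigr)^{2\alpha}
+\frac{\log(h_\vee/\rho)}{n^{\alpha/2}} .
\]
Our main result, proved in Appendix~\ref{app:main}, is expressed through the
smaller rate
\[
R_n=\frac{\log\bar h}{\bar h^2\rho}+\frac{\log k}{n\rho}
+\Bigl(\frac{h_\vee}{n}\Bigr)^{2\alpha}+\frac1{n^{\alpha}} .
\]

\begin{theorem}[Mean-square rate of profile likelihood]\label{thm:main}
Assume conditions 1--4. For any deterministic sequence
$T=T_n\in[f_\vee,\infty]$,
\begin{equation}\label{eq:main}
\MSE\bigl(\min\{\hat f,T\}\bigr)
=\cO_P\Bigl(R_n+\frac{\log k}{n\rho}
\min\Bigl\{T,\frac{\log n}{h_\wedge\rho}\Bigr\}\Bigr).
\end{equation}
In particular:
\begin{enumerate}
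\item[(a)] $\MSE(\hat f)=\cO_P(W_n)$ whenever
\begin{equation}\label{eq:extra}
\log k=\cO(nh_\wedge^2\rho^3),
\end{equation}
and \eqref{eq:extra} holds automatically if $\rho\ge cn^{-1/2}$ for a fixed
$c>0$;
\item[(b)] $\MSE(\min\{\hat f,\log n\})=\cO_P(W_n)$, with no further condition.
\end{enumerate}
\end{theorem}

The cap in (b) is applied after fitting. It leaves $\hat z$ unchanged and
requires no knowledge of $f$ or $\rho$. The next result, proved in
Appendix~\ref{app:counter}, shows that the cap and the further condition cannot
both be dropped.

\begin{theorem}[Failure of the uncorrected statement]\label{thm:counter}
Let $f\equiv1$, and let $\rho=n^{-1}\log^4n$ for all large $n$. There exist $k$
and $\cZ_k$ such that conditions 1--4 hold and $W_n\to0$, and yet, with
probability tending to one, every maximizer $\hat z$ gives
\[
\MSE(\hat f)\ge\exp\bigl(\sqrt{\log n}/40\bigr).
\]
\end{theorem}

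Sections~\ref{sec:hell} and~\ref{sec:dense} describe the two ingredients of
Theorem~\ref{thm:main}.

\section{Blockmodel consistency in Hellinger distance}\label{sec:hell}

The Kullback--Leibler risk of a fitted blockmodel is infinite as soon as one
block has no edges. Much of the original argument, and the lower constraint on
block probabilities in \citet{GK21}, serves to keep this logarithmic singularity
under control. The square root of a likelihood ratio has no such singularity,
and its expectation factors over the pairs of nodes. Working with it gives the
following result, proved in Appendix~\ref{app:hell}.

\begin{theorem}[Controlling Hellinger risk]\label{thm:hell}
Under conditions 1--3, there is a random measure-preserving bijection $\sigma$
such that
\[
\bigl\|\hat f^{1/2}-(f^\sigma)^{1/2}\bigr\|^2=\cO_P(R_n).
\]
\end{theorem}

The tools in its proof are known. The likelihood inequality is the resolvability
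bound of \citet{BC91} in the form due to \citet{Li99}; see
\citet[Theorem~II.1]{BK18}. The count of possible block averages appears in
\citet{CWA12}. Aligning nodes by the ranks of their latent variables follows
\citet{WO13} and \citet{KTV17}. The saving comes from applying the first tool to
the finite set supplied by the second.

\section{From Hellinger distance to mean-squared error}\label{sec:dense}

Squared error is comparable to squared Hellinger error wherever $\hat f$ is
bounded. It remains to examine the set on which $\hat f$ is large. We do so in
Appendix~\ref{app:dense}, by a split into light and heavy blocks in the spirit
of \citet{FKS89}.

\begin{theorem}[Controlling dense blocks]\label{thm:dense}
Assume conditions 1--4, and let $\Omega=\{\hat f>12f_\vee\}\subseteq(0,1)^2$.
With probability tending to one,
\[
\iint_\Omega\hat f\le\frac{32\log k}{n\rho},
\qquad\text{and}\qquad
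\hat f\le\frac{36\log n}{h_\wedge\rho}\ \text{ on }\Omega .
\]
\end{theorem}

This step is missing from the original argument. Write $\D(p\,\|\,q)$ for the
Bernoulli Kullback--Leibler divergence. \citet{WO13} pass to squared error
through the last assertion of their Lemma~C.9, namely
$|f-g|^2\le2f\rho^{-1}\D(\rho f\,\|\,\rho g)$. For $f=1$ and $\rho\to0$, the
right side tends to $2(g-1-\log g)$, which grows only linearly in $g$. So the
inequality fails, whatever constant replaces $2$.

\section{Rates of convergence}

The four terms of $R_n$ account for estimating the block averages, choosing the
assignment, approximating $f$ by blocks, and sampling the latent variables. The
remaining term in \eqref{eq:main} is the cost of dense blocks. A similar term
occurs for unconstrained least squares in \citet[Proposition~2.1]{KTV17}, who
avoid it by bounding the block probabilities during the fit. Their rates, and
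those of \citet{GK21}, do not carry the factor $\log\bar h$.

For the uncapped estimator, Theorem~\ref{thm:main} gives the following picture.
\begin{enumerate}
\item \emph{Dense and moderately sparse networks.} If $\rho\ge cn^{-1/2}$, the
original theorem holds as stated.
\item \emph{Sparser networks.} It still holds under \eqref{eq:extra}. For groups
of comparable size, this condition reads $k^2\log k=\cO((n\rho)^3)$.
\item \emph{Large groups.} If $h_\wedge\rho\ge c\log n$, the rate improves to
$R_n$. For example, take $\alpha=1$ and $k\asymp\sqrt{n\rho}$ groups of
comparable size. Then $\MSE(\hat f)=\cO_P(\log n/(n\rho))$ at every density
allowed by condition~2.
\end{enumerate}

\section{Conclusion}

Profile likelihood controls Hellinger error by a counting argument alone. It
controls mean-squared error once dense blocks are either limited by the group
sizes or capped. Our counterexample prescribes very unequal group sizes, as the
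original hypotheses permit. We do not know whether the uncapped estimator
attains $W_n$ beyond the range given by \eqref{eq:main} for special choices of
$\cZ_k$, such as equal group sizes, or all size vectors between $h_\wedge$ and
$h_\vee$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $\sigma$ from Theorem~\ref{thm:hell}, and write
$\hat f_T=\min\{\hat f,T\}$. Recall that $f^\sigma\le f_\vee\le T$. Outside
$\Omega$, since $(\sqrt{12}+1)^2<20$,
\[
(\hat f_T-f^\sigma)^2\le(\hat f-f^\sigma)^2
\le20f_\vee\bigl\{\hat f^{1/2}-(f^\sigma)^{1/2}\bigr\}^2 .
\]
On $\Omega$ we have $0\le\hat f_T-f^\sigma\le\hat f_T$, and so
$(\hat f_T-f^\sigma)^2\le\hat f\min\{T,\hat f\}$. Integrating, and applying
Theorems~\ref{thm:hell} and~\ref{thm:dense} to the two regions, gives
\eqref{eq:main}.

To compare with $W_n$, write its second term as $B_n\log k/(n\rho)$, where
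$B_n=\log(1/\rho)\sqrt{n\rho/\log k}$. Condition~2 gives $\log(1/\rho)\ge\eta$,
and then $B_n=\omega(\log n)$ because $k\le n$. This shows that $R_n=\cO(W_n)$,
and (b) follows on taking $T=\log n$, which eventually exceeds $f_\vee$.

For (a), take $T=\infty$. We need the ratio
\[
\frac{\log n}{h_\wedge\rho B_n}
=\frac{\log n}{\log(1/\rho)}\sqrt{\frac{\log k}{nh_\wedge^2\rho^3}}
\]
to be bounded. If $\rho\le n^{-1/4}$, its first factor is at most $4$ and its
second is bounded by \eqref{eq:extra}. Otherwise the ratio is
$\cO(n^{-1/8}\log^{3/2}n)$. Finally, if $\rho\ge cn^{-1/2}$, then
$nh_\wedge^2\rho^3\ge c^2h_\wedge^2\rho=\omega(\log n)$ by condition~4, which
gives \eqref{eq:extra}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hell} and its lemma}\label{app:hell}

For an array $\theta$ of probabilities, put
$\Delta(\theta)=\sum_{i<j}(\sqrt{\theta_{ij}}-\sqrt{p_{ij}})^2$.

\subsection{Proof of Theorem~\ref{thm:hell}}

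\begin{proof}
Let $F_n$ be the empirical distribution function of the $\xi_i$, and let
$V=\sup_{0\le x\le1}|F_n(x)-x|$. The Dvoretzky--Kiefer--Wolfowitz inequality,
$\Pr(V>t)\le2e^{-2nt^2}$ for $t>0$ \citep{Massart90}, gives
$V=\cO_P(n^{-1/2})$. Let $r_i$ be the rank of $\xi_i$, and set
$J_i=((r_i-1)/n,\,r_i/n]$. Since $F_n$ jumps across $J_i$ at $\xi_i$,
\begin{equation}\label{eq:cell}
|x-\xi_i|\le V\qquad\text{for all }x\in J_i .
\end{equation}

We first bound $\Delta(\hat\theta)$. Fix any admissible vector of group sizes,
and let $t_a$ be the midpoint of its $a$th interval. Set $z_i=a$ when $J_i$ lies
in that interval. By condition~3, $z\in\cZ_k$, and so
$q_{ij}=\rho f(t_{z_i},t_{z_j})$ is an admissible blockmodel depending only on
$\xi$. From $\log x\le x-1$ and $|\xi_i-t_{z_i}|\le V+h_\vee/n$,
\[
\D(p_{ij}\,\|\,q_{ij})\le\frac{(p_{ij}-q_{ij})^2}{q_{ij}(1-q_{ij})}
\le\frac{2M^2\rho}{\eta f_\wedge}\Bigl(V+\frac{h_\vee}{n}\Bigr)^{2\alpha}.
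\]
Lemma~\ref{lem:oracle} and Markov's inequality, applied conditionally on $\xi$,
now yield
\begin{equation}\label{eq:Delta}
\Delta(\hat\theta)=\cO_P(n^2\rho R_n).
\end{equation}

Next we pass from arrays to functions. For $1\le i,j\le n$, let
$g=\hat\theta_{ij}/\rho$ on $J_i\times J_j$, and put
$d_{ij}=\{(\hat\theta_{ij}/\rho)^{1/2}-f(\xi_i,\xi_j)^{1/2}\}^2$. Each node $i$
shares its fitted group with some $j\ne i$. For this $j$ we have
$\hat\theta_{ii}=\hat\theta_{ij}$, and hence $d_{ii}\le2d_{ij}+2f_\vee$.
Therefore
\[
\sum_{i,j}d_{ij}\le3\sum_{i\ne j}d_{ij}+2nf_\vee
=6\Delta(\hat\theta)/\rho+2nf_\vee .
\]
As $f_\wedge>0$, the function $f^{1/2}$ is $\alpha$-H\"older. So
\eqref{eq:cell} and \eqref{eq:Delta} give
\[
\|g^{1/2}-f^{1/2}\|^2\le\frac2{n^2}\sum_{i,j}d_{ij}+\cO(V^{2\alpha})
=\cO_P(R_n).
\]

Finally, the $a$th interval of $\hat z$ consists of $h_a$ cells of length $1/n$.
Let $\sigma$ fix $0$ and translate these cells onto the $h_a$ cells $J_i$ with
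$\hat z_i=a$. Then $\hat f=\lambda g^\sigma$ with $\lambda=\rho/\hat\rho$,
provided $\hat\rho>0$. Since $\|f^{1/2}\|=1$,
\[
\|\hat f^{1/2}-(f^\sigma)^{1/2}\|
\le\lambda^{1/2}\|g^{1/2}-f^{1/2}\|+|\lambda^{1/2}-1| ,
\]
and the result follows from \eqref{eq:rho}.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:oracle}
Let the $A_{ij}$, $i<j$, be independent Bernoulli variates with fixed means
$p_{ij}\in(0,1)$. For any fixed admissible blockmodel $q$ with entries in
$(0,1)$,
\[
\E\Delta(\hat\theta)\le\sum_{i<j}\D(p_{ij}\,\|\,q_{ij})
+2n\log k+k(k+1)\log(1+\bar h^2).
\]
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of all arrays of block averages that arise from some
graph and some $z\in\cZ_k$. For given $z$, the average on block $(a,b)$ takes
$N_{ab}+1$ values. The $k(k+1)/2$ numbers $N_{ab}$ have mean
$n(n-1)/\{k(k+1)\}\le\bar h^2$. By the arithmetic--geometric mean inequality,
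\[
|\Theta|\le k^n(1+\bar h^2)^{k(k+1)/2}.
\]

For $x,y\in[0,1]$ we have
$\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-\frac12(\sqrt x-\sqrt y)^2$. So for each fixed
$\theta$,
\[
\E\sqrt{\frac{P_\theta(A)}{P_p(A)}}
=\prod_{i<j}\Bigl\{\sqrt{\theta_{ij}p_{ij}}
+\sqrt{(1-\theta_{ij})(1-p_{ij})}\Bigr\}\le e^{-\Delta(\theta)/2}.
\]
Since $\hat\theta\in\Theta$ and $P_q(A)\le P_{\hat\theta}(A)$,
\[
e^{\Delta(\hat\theta)/2}\sqrt{\frac{P_q(A)}{P_p(A)}}
\le\sum_{\theta\in\Theta}e^{\Delta(\theta)/2}
\sqrt{\frac{P_\theta(A)}{P_p(A)}} ,
\]
and the right side has expectation at most $|\Theta|$. Take logarithms and then
expectations. Jensen's inequality gives
$\frac12\E\Delta(\hat\theta)-\frac12\sum_{i<j}\D(p_{ij}\,\|\,q_{ij})
\le\log|\Theta|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}

If $X$ is a sum of independent Bernoulli variates and $\E X\le\mu$, then
\begin{equation}\label{eq:tail}
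\E e^X\le e^{(e-1)\mu}\le e^{2\mu},\qquad\text{and so}\qquad
\Pr(X>2\mu+x)\le e^{-x}.
\end{equation}

\begin{proof}
Condition on $\xi$. Put $\mu_{ab}=\rho f_\vee N_{ab}$, and call a block
\emph{heavy} if $X_{ab}>6\mu_{ab}$. Let $Y(z)$ be the number of edges in the
heavy blocks of $z$. For any block,
\[
\exp\bigl\{\tfrac12X_{ab}\,\I(X_{ab}>6\mu_{ab})\bigr\}
\le1+e^{X_{ab}-3\mu_{ab}} .
\]
By \eqref{eq:tail}, the right side has mean at most $1+e^{-\mu_{ab}}$. By
condition~4, $\mu_{ab}\ge\rho h_\wedge^2/4\ge2\log n$ for large $n$. The blocks
of a fixed $z$ are independent, so $\E e^{Y(z)/2}\le(1+n^{-2})^{n^2}\le e$. A
union bound gives
\begin{equation}\label{eq:Y}
\Pr\Bigl\{\max_{z\in\cZ_k}Y(z)>4n\log k\Bigr\}\le k^n\cdot e\,k^{-2n}\to0 .
\end{equation}

A block is determined by its two node sets, and there are at most $n^t$ nonempty
node sets of size at most $t$. Across all assignments there are thus at most
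$n^{2t}$ distinct blocks with $\max\{h_a,h_b\}=t$. By \eqref{eq:tail}, except
with probability $\sum_{t\ge1}n^{2t}n^{-3t}\to0$, every block satisfies
$X_{ab}\le2\mu_{ab}+3t\log n$ for its own value of $t$. For a heavy block this
forces $X_{ab}\le\frac92t\log n$. As $N_{ab}\ge th_\wedge/4$, every heavy block
then has
\begin{equation}\label{eq:max}
\bar A_{ab}\le18\log n/h_\wedge .
\end{equation}

These probability bounds do not depend on $\xi$. By \eqref{eq:rho}, we may also
assume that $\hat\rho\ge\rho/2$. Then $\hat f\le2\bar A_{ab}/\rho$ on
$I_a\times I_b$, so only heavy blocks contribute to $\Omega$, and \eqref{eq:max}
gives the second claim. A block and its mirror image together cover area at most
$4N_{ab}/n^2$. Hence $\iint_\Omega\hat f\le8Y(\hat z)/(n^2\rho)$, and
\eqref{eq:Y} gives the first claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We prescribe many small groups and a few large ones. Whichever nodes occupy the
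small groups, they can be rearranged so that a large matching falls into few
blocks, and this earns a high likelihood. The maximizer must do at least as
well. It has so few edges available that it can do so only by means of very
dense blocks.

\begin{proof}
All estimates below are for sufficiently large $n$.

\emph{Step 1: the group sizes.} Put $L=\log n$, so that $\rho=L^4/n$, and let
\[
h=\lceil\sqrt n\,\rceil,\qquad m=\lfloor\sqrt n\,L^{-7/2}\rfloor,\qquad
s=mh,\qquad K=\lceil\log L\rceil,\qquad k=m+K .
\]
Prescribe $m$ small groups of size $h$, labeled $1,\dots,m$, and $K$ large
groups sharing the other $n-s$ nodes as equally as possible. Let $\cZ_k$ consist
of all assignments with these sizes. Then $h_\wedge=h$, $h_\vee\sim n/K$, and
\[
s\rho\sim\sqrt L,\qquad h_\wedge^2\rho\sim L^4,\qquad
\bar h^2/n\sim L^7,\qquad \bar h^2\rho\sim L^{11}.
\]
Conditions 1--4 hold with $\alpha=1$, and $W_n=\cO(L^{-1/2}+K^{-2})\to0$.

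\emph{Step 2: the random graph.} With probability tending to one:
\begin{enumerate}
\item[(i)] every degree is at most $3L^4$;
\item[(ii)] every set of $s$ nodes spans at most $2s^2\rho$ edges;
\item[(iii)] every set of $\lceil s/2\rceil$ nodes spans an edge.
\end{enumerate}
Indeed, by \eqref{eq:tail}, (i) fails with probability at most $ne^{-L^4}$, and
a given set violates (ii) with probability at most $e^{-s^2\rho}$. A given set
violates (iii) with probability
$(1-\rho)^{\binom{\lceil s/2\rceil}{2}}\le e^{-s^2\rho/9}$. There are at most
$(en/s)^s=e^{\cO(s\log L)}$ sets of either size, whereas $s^2\rho\sim s\sqrt L$.
From now on fix a graph satisfying (i)--(iii), and any maximizer $\hat z$.

\emph{Step 3: a competing assignment.} Let $S$ be the union of the small groups
of $\hat z$. The \emph{type} of a node of $S$ is the vector counting its
neighbors in each of the $K$ large groups. By (i), the number of types is at
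most $\tau=(3L^4+1)^K=n^{o(1)}$.

Take a maximal matching $v_1w_1,v_2w_2,\dots$ in the subgraph induced by $S$.
The unmatched nodes span no edge, so by (iii) the matching has at least $s/4$
edges. List $S$ as $v_1,w_1,v_2,w_2,\dots$, followed by the unmatched nodes.
Obtain $z'$ from $\hat z$ by permuting the labels among the nodes of each type,
so that within each type they are non-decreasing along the list.

Every small group keeps its number of nodes of each type. Thus $z'\in\cZ_k$, and
every block involving a large group keeps its edge count. For
$z\in\{\hat z,z'\}$, define
\[
G(z)=\max_\theta\sum_{i<j:\ i,j\in S}
\Bigl\{A_{ij}\log\frac{\theta_{ij}}{\rho}
+(1-A_{ij})\log\frac{1-\theta_{ij}}{1-\rho}\Bigr\},
\]
where $\theta$ ranges over arrays constant on the blocks of $z$, and
$0\log0=0$. Only the blocks inside $S$ have changed their contribution to the
profile likelihood, so $G(\hat z)\ge G(z')$.

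Consider the matching edges $v_rw_r$ for which $v_r$ and $w_r$ have two given
types. Along these edges, both $z'_{v_r}$ and $z'_{w_r}$ are non-decreasing in
$r$, so the pair $(z'_{v_r},z'_{w_r})$ takes at most $2m$ values. The whole
matching therefore lies in at most $2m\tau^2$ blocks of $z'$, which contain at
most $2\tau^2hs$ pairs. Take $\theta=n^{1/3}\rho$ on these blocks and
$\theta=\rho$ elsewhere. Each edge in these blocks contributes $L/3$ to the sum,
and each non-edge at least $-2n^{1/3}\rho$. Since $n^{1/3}\rho\,\tau^2h\to0$,
\begin{equation}\label{eq:lower}
G(\hat z)\ge G(z')\ge sL/12-o(s).
\end{equation}

\emph{Step 4: the maximizer has a large second moment.} With blocks taken from
$\hat z$, let
\[
Q=\sum_{i<j:\ i,j\in S}A_{ij}\hat\theta_{ij}
=\sum_{a\le b\le m}N_{ab}\bar A_{ab}^2 ,
\qquad \Lambda=e^{\sqrt L/30}.
\]
An edge inside $S$ contributes
$\log(\hat\theta_{ij}/\rho)\le\log\Lambda+\hat\theta_{ij}/(\Lambda\rho)$ to
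$G(\hat z)$. A non-edge contributes at most $-\log(1-\rho)\le2\rho$. By (ii),
\[
G(\hat z)\le2s^2\rho\log\Lambda+\frac{Q}{\Lambda\rho}+s^2\rho
=\Bigl\{\frac1{15}+o(1)\Bigr\}sL+\frac{Q}{\Lambda\rho}.
\]
Comparison with \eqref{eq:lower} gives
$Q\ge\{1/60-o(1)\}\Lambda Ls\rho\ge\Lambda$. By (i), $n\hat\rho\le4L^4$, and so
$\|\hat f\|^2\ge Q/(n\hat\rho)^2\ge\Lambda/(16L^8)$. As $f^\sigma\equiv1$ for
every $\sigma$,
\[
\MSE(\hat f)=\|\hat f-1\|^2\ge\tfrac12\|\hat f\|^2-1
\ge\frac{e^{\sqrt L/30}}{32L^8}-1\ge e^{\sqrt L/40}. \qedhere
\]
\end{proof}

\end{document}
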